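# How partial can an additive constant be? Sharp bounds on the number of unchanged dissimilarities in multidimensional scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial additive constants, studied by Bénasséni and by Qi and Xiu, make a dissimilarity matrix Euclidean by changing only a chosen set of entries. This paper determines, up to a constant factor, how many entries can be left unchanged in the worst case when the dissimilarities form a metric. Every metric on $n$ objects agrees exactly with some Euclidean configuration on $\Omega(n^{5/3})$ pairs, and this order is best possible. In dimension $p$, with coincident points allowed, the answer is $\Theta(n\min\{p,n^{2/3}\})$, and it is $(1-o(1))pn$ when $p=o(n^{2/3})$. For metrics with a bounded ratio of largest to smallest distance, $\frac12\log_2 n+O(1)$ constants on freely chosen index sets suffice to keep $\Omega(n^{5/3})$ entries. A random metric needs this many constants, with probability tending to one. For the Minkowski $\ell_q$ distance with fixed $1\le q<\infty$, the answer in dimension $p$ is $\Theta(n\min\{p,n^{\alpha}\})$, where $\alpha=\max\{2/3,\,q/(q+1)\}$.

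**Keywords:** partial additive constant; multidimensional scaling; Euclidean distance matrix; metric repair; Gaussian width

**AMS Subject Classification:** 91C15; 51K05; 46B85; 90C22

## 1. Introduction

Let $D=(d_{ij})$ be a matrix of dissimilarities between $n\ge2$ objects. Thus $D$ is symmetric, with zero diagonal and positive off-diagonal entries. We call $D$ a *metric* if it satisfies the triangle inequality. Multidimensional scaling looks for points $x_1,\dots,x_n$ whose distances reproduce the $d_{ij}$ [1]. We say that such a configuration *matches* the unordered pair $ij$ if $\|x_i-x_j\|=d_{ij}$. By a theorem of Schoenberg [2], all pairs can be matched in a Euclidean space precisely when

$$B:=-\tfrac12H(D\circ D)H\succeq0,\qquad H:=I-\tfrac1n\mathbf 1\mathbf 1^{\mathrm T}.$$

Here $\mathbf 1$ is the all-ones vector and $\circ$ is the entrywise product.

When this fails, the classical remedy is to add one constant to all the $d_{ij}^2$ [3] or to all the $d_{ij}$ [4]. No observation survives either remedy. Bénasséni [5] proposed adding the constant only on an index set $\mathcal B$ of pairs. Qi and Xiu [6] characterized when this is feasible for a given $\mathcal B$, and computed the constant by quadratic semi-definite programming. When one index set is not enough, their algorithm continues with further ones. After $k$ runs it produces

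$$\tilde d_{ij}^{\,2}=d_{ij}^2+\sum_{\ell=1}^kc_\ell\Delta^\ell_{ij},\tag{1}$$

where $c_\ell\in\mathbb R$ and $\Delta^\ell$ is the symmetric indicator matrix of a set $\mathcal B^\ell$ of pairs [6, Theorem 4.4]. We call (1) a *correction with $k$ constants*. It is *feasible* if the right-hand sides are the squared distances of a Euclidean configuration. It *spares* the pairs outside $\mathcal B^1\cup\dots\cup\mathcal B^k$.

Both [5] and [6] leave the index sets to trial and error. They do not say how much of the data the best choice can spare, or how many constants it needs. To make the first question precise, let $M_p(D)$ be the largest number of pairs matched by a configuration in $\mathbb R^p$, where points may coincide. Define

$$M_p(n):=\min\{M_p(D): D\text{ is a metric on }n\text{ objects}\}.$$

We write $M(D)$ and $M(n)$ when the dimension is unrestricted. Since an index set may consist of one pair, $M(D)$ is the largest number of pairs spared by a feasible correction.

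Computing $\binom n2-M_p(D)$ is the Euclidean metric violation distance problem of Bentert et al. [7]. Fan [8] and Bhore et al. [9] recently gave approximation schemes for fixed $p$ and hardness results for unrestricted $p$. Those results compare an algorithm with the optimum, whereas our question is the size of the optimum. Guarantees valid for every metric are known when distortion is permitted. There is always an almost Euclidean subset of logarithmic size [10], and a fixed proportion of all distances can be kept within a constant factor [11]. For exact matches we know of no earlier bounds beyond the elementary ones. Gluing triangles along one edge matches $2n-3$ pairs, and counting degrees of freedom, as in rigidity theory [12], gives $M_p(n)\le pn-\binom{p+1}2$ for $p<n$. For $M(n)$, these leave open every order between $n$ and $n^2$.

The main contribution of this paper is to close that gap. For all $n\ge2$ and $p\ge1$ we prove (Theorem 3.6)

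$$\tfrac1{140}\,n\min\{p,n^{2/3}\}\le M_p(n)\le100\,n\min\{p,n^{2/3}\}.\tag{2}$$

In particular, $M(n)=\Theta(n^{5/3})$. For $p=o(n^{2/3})$ we obtain $M_p(n)=(1-o(1))pn$, so every metric allows almost one exact match per coordinate. Beyond dimension $n^{2/3}$, further coordinates do not improve the worst-case order. The lower bounds come from a polynomial-time algorithm. The upper bound $O(n^{5/3})$ persists if relative errors of order $n^{-1/3}$ are tolerated.

We also determine the number of constants. If the ratio of the largest to the smallest distance of a metric is bounded, then $\frac12\log_2n+O(1)$ constants suffice to spare $\Omega(n^{5/3})$ pairs (Theorem 4.1). For a random metric, with probability tending to one, this many are necessary, and any fixed number of constants can only spare pairs among at most $\log n$ objects (Theorem 4.3). Finally, we find the analogue of (2) for every Minkowski distance $\ell_q$ with $1\le q<\infty$ (Theorem 5.1). In unrestricted dimension the exponent is $5/3$ for $q\le2$ and $2-1/(q+1)$ for $q\geq 2$.

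Section 2 gathers the tools. Section 3 proves (2), with the construction in Section 3.1 and its optimality in Section 3.2. Section 4 treats the number of constants and Section 5 the Minkowski distances. Section 6 concludes.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\log$ is the natural logarithm. The standard unit vectors are $e_1,e_2,\dots$, and $\ell_q^p$ is $\mathbb R^p$ with the norm $\|\cdot\|_q$. A graph is identified with its set of edges. The constants $C$ and $C_q$ may change from line to line; the first is absolute and the second depends only on $q$. We begin with two examples.

*Example 2.1 (The random metric)* Let $d_{ij}$, $i<j$, be independent and uniform on $[1,2]$. The triangle inequality always holds. All our upper bounds come from this example.

*Example 2.2 (No triangle inequality)* Let the $d_{ij}$, $i<j$, be distinct powers of $2$. Every cycle has an edge longer than all its other edges together. Hence, in any normed space, the matched pairs form a forest and number at most $n-1$. Conversely, the points $x_j=d_{1j}$ on the real line match $n-1$ pairs of any $D$. So the worst-case answer without the metric assumption is $n-1$.

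The following facts are due to Schoenberg [2,13].

**Lemma 2.3**

(i) *A symmetric matrix $F$ with zero diagonal is the matrix of squared distances of a Euclidean configuration if and only if $-\frac12HFH\succeq0$.*

(ii) *If $1\le q\le2$ and $x_1,\dots,x_n\in\ell_q^p$, then the matrix $(\exp(-\|x_i-x_j\|_q))$ is positive semi-definite.*

The *Gaussian width* of a bounded set $T\subset\mathbb R^m$ is $\omega(T):=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is a standard Gaussian vector. It is invariant under translation, and $\omega(T+T')=\omega(T)+\omega(T')$.

**Lemma 2.4** *Let $\xi\in\mathbb R^m$ have independent coordinates, each with density at most $\beta$. For every bounded $T\subset\mathbb R^m$,*

$$\mathbb P(\xi\in T)\le\big(6\beta\,\omega(T)/m\big)^m.$$

*Proof* We may replace $T$ by its closed convex hull. Urysohn's inequality [14, Chapter 1] states that $\operatorname{vol}(T)\le V_m\,(\omega(T)/\mathbb E\|g\|)^m$, where $V_m\le(2\pi\mathrm e/m)^{m/2}$ is the volume of the unit ball. Now use $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt m=\sqrt{2m/\pi}$ and $\pi\sqrt{\mathrm e}<6$. ∎

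**Lemma 2.5** *Let $G$ be a graph with $s$ vertices and $m$ edges. Let $T_G$ be the set of all vectors $(\langle u_i,u_j\rangle)_{ij\in G}$, where the $u_i$ are Euclidean vectors of norm at most one. Then $\omega(T_G)\le3\sqrt{ms}$.*

*Proof* Write each edge as $ij$ with $i<j$. Grothendieck's inequality [15, Section 3.5] gives

$$\sup_u\sum_{ij\in G}g_{ij}\langle u_i,u_j\rangle\le1.783\max_{\epsilon,\epsilon'\in\{\pm1\}^s}\sum_{ij\in G}g_{ij}\epsilon_i\epsilon'_j .$$

The maximum is over $4^s$ centred Gaussian variables of variance $m$. Its mean is at most $\sqrt{2m\log4^s}$, and $1.783\sqrt{2\log4}<3$. ∎

The last tool, due to Bandeira and van Handel [16], is needed only in Section 5.2.

**Lemma 2.6** *Let $X$ be a symmetric $s\times s$ matrix whose entries on and above the diagonal are independent centred Gaussian variables with standard deviations $b_{ij}$. Then*

$$\mathbb E\|X\|\le C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_{i,j}b_{ij}\sqrt{\log s}\Big).$$

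## 3. Number of unchanged dissimilarities

### 3.1. *A construction for every metric*

We place a set of objects, called anchors, at the vertices of a regular simplex. Every other object is then located by trilateration from anchors whose dissimilarities to it are nearly equal. The first lemma selects the anchors and the scale of the simplex.

**Lemma 3.1** *Let $D$ be a metric and $2\le N\le n$. There exist an off-diagonal entry $r$ of $D$ and disjoint sets of objects $\mathcal I,\mathcal J$, with $|\mathcal I|=N$ and $|\mathcal J|\ge n-3N$, that have the following property. For $j\in\mathcal J$ define*

$$\mathcal I(j):=\{i\in\mathcal I:d_{ij}\ge r\},\qquad\sigma_j:=\max\{r,\min_{i\in\mathcal I}d_{ij}\}.$$

*Then $|\mathcal I(j)|\ge N/2$, and $d_{ij}\in[\sigma_j,\sigma_j+2r]$ for all $i\in\mathcal I(j)$.*

*Proof* Let $r$ be the least radius of a closed ball, centred at an object, that contains at least $N$ objects. Let $\mathcal I$ consist of $N$ objects from such a ball. By minimality, every open ball of radius $r$ contains fewer than $N$ objects. So there are fewer than $N^2$ ordered pairs $(i,j)$ with $i\in\mathcal I$ and $d_{ij}<r$. Consequently, fewer than $2N$ objects $j$ have $d_{ij}<r$ for more than $N/2$ indices $i\in\mathcal I$. Remove these objects and $\mathcal I$, and let $\mathcal J$ be the rest. The last assertion follows from $|d_{ij}-d_{i'j}|\le d_{ii'}\le2r$ for $i,i'\in\mathcal I$. ∎

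**Lemma 3.2** *Let $\rho\ge r>0$, $0\le\gamma\le r^2/8$ and $\eta:=r/(3\sqrt p)$. For any $t_1,\dots,t_p\in[\rho,\rho+\eta]$ there exists $y\in\mathbb R^p$ such that*

$$\|y-\tfrac r2e_\ell\|^2=t_\ell^2-\gamma,\qquad\ell=1,\dots,p.$$

*Proof* Put $u_\ell:=(\rho^2-t_\ell^2)/r$. Then $\|u\|\le\sqrt p\,\eta(2\rho+\eta)/r\le7\rho/9$. For $y=u+s\mathbf 1$ with $s\in\mathbb R$,

$$\|y-\tfrac r2e_\ell\|^2-t_\ell^2+\gamma=\|u+s\mathbf 1\|^2-rs+\tfrac14r^2+\gamma-\rho^2 .$$

The right-hand side does not depend on $\ell$. It is a quadratic in $s$ with positive leading coefficient. At $s=0$ it is at most $(\frac{49}{81}+\frac38-1)\rho^2<0$, so it has a real root. ∎

These lemmas lead to the following scheme. The parameter $\gamma$ is zero in this section and will be positive in Section 4.

**Algorithm 3.3**

*Step 0.* Input: a metric $D$ and positive integers $p,K$ with $42Kp^{3/2}\le n$.

*Step 1.* Apply Lemma 3.1 with $N:=2Kp\lceil6\sqrt p\rceil\le14Kp^{3/2}$. Fix $\gamma\in[0,r^2/8]$.

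*Step 2.* For each $j\in\mathcal J$, divide $[\sigma_j,\sigma_j+2r]$ into $\lceil6\sqrt p\rceil$ equal intervals. Choose one that contains $d_{ij}$ for a set $W_j\subseteq\mathcal I(j)$ of at least $Kp$ anchors. Call its left endpoint $\rho_j$.

*Step 3.* Give the anchors independent uniform colours from $\{1,\dots,p\}$. Place every anchor of colour $\ell$ at $\frac r2e_\ell$.

*Step 4.* For each $j\in\mathcal J$ and each colour $\ell$ present in $W_j$, select one $i\in W_j$ of that colour and set $t_\ell:=d_{ij}$. For absent colours set $t_\ell:=\rho_j$. Place $j$ at the point given by Lemma 3.2 with $\rho=\rho_j$. Place all remaining objects at the origin.

**Theorem 3.4** *For some colouring in Step 3, the output of Algorithm 3.3 satisfies $\|x_i-x_j\|^2=d_{ij}^2-\gamma$ on at least $(1-\mathrm e^{-K})p(n-42Kp^{3/2})$ pairs. Hence, for every metric $D$ and all positive integers $p,K$,*

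$$M_p(D)\ge(1-\mathrm e^{-K})\,p\,(n-42Kp^{3/2}).\tag{3}$$

*Proof* Step 2 is possible by the pigeonhole principle. Its intervals have length at most $r/(3\sqrt p)$, so Lemma 3.2 applies in Step 4. Each $j\in\mathcal J$ satisfies the stated equation with one anchor of every colour present in $W_j$. A given colour is absent with probability at most $(1-1/p)^{Kp}\le\mathrm e^{-K}$. The expected number of pairs obtained is therefore at least $(1-\mathrm e^{-K})p|\mathcal J|$, and $|\mathcal J|\ge n-42Kp^{3/2}$. Taking $\gamma=0$ gives (3), which is trivial when $42Kp^{3/2}>n$. ∎

Given a partial colouring, the probability that a colour will be absent from $W_j$ is either $0$ or a known power of $1-1/p$. A good colouring can thus be found by the method of conditional expectations. The whole construction takes polynomially many arithmetic operations and square roots.

### 3.2. *Optimality of the construction*

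A configuration matches $ij$ *within $\delta$* if the distance between $x_i$ and $x_j$ differs from $d_{ij}$ by at most $\delta d_{ij}$.

**Proposition 3.5** *Let $D$ be the random metric. Fix $1\le q\le2$, $\delta\ge0$, an integer $m\geq1$ and a set $\mathcal P$ of pairs. The probability that some configuration in some $\ell_q^p$ matches $m$ pairs of $\mathcal P$ within $\delta$ is at most*

$$\left[\frac{121\,|\mathcal P|}{m}\left(3\sqrt{\frac nm}+2\delta\right)\right]^m.\tag{4}$$

*Proof* Fix $G\subseteq\mathcal P$ with $m$ edges and let $\xi:=(\mathrm e^{-d_{ij}})_{ij\in G}$. Its coordinates are independent, with density at most $\mathrm e^2$. By Lemma 2.3(ii), the matrix $(\exp(-\|x_i-x_j\|_q))$ is a Gram matrix of unit vectors, whatever the configuration. If all edges of $G$ are matched within $\delta$, it follows that

$$\xi\in T_G+[-2\delta,2\delta]^m .$$

By Lemma 2.5, this set has width at most $3\sqrt{mn}+2\delta m$. Apply Lemma 2.4, sum over the at most $(\mathrm e|\mathcal P|/m)^m$ choices of $G$, and use $6\mathrm e^3<121$. ∎

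**Theorem 3.6** *Let $n\ge2$ and $p\ge1$. The following statements hold.*

(i) *The bounds (2) are valid.*

(ii) *If $p\le n^{2/3}$, then*

$$pn-43p^{5/2}\Big(1+\log\frac n{p^{3/2}}\Big)\le M_p(n)\le pn-\binom{p+1}2.$$

*In particular, $M_p(n)=(1-o(1))pn$ when $p=o(n^{2/3})$.*

(iii) *Let $0\le\delta\le1$. In unrestricted Euclidean dimension, the largest number of pairs that can be matched within $\delta$ for every metric is $\Theta(n^{5/3}+\delta n^2)$, with absolute implied constants.*

*Proof* We first prove the upper bounds, using the random metric. Let $\mathcal P$ be the set of all pairs and $m:=\lceil100n^{5/3}+400\delta n^2\rceil$. The bracket in (4) is at most $0.1815+0.3025<\frac12$. So, with probability at least $1-2^{-m}$, every configuration matches fewer than $m$ pairs within $\delta$. This gives the upper bound in (iii) and, for $\delta=0$, the bound $M(n)\le100n^{5/3}$.

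Next let $p<n$. After an isometry, $x_1=0$ and $x_i\in\operatorname{span}\{e_1,\dots,e_{i-1}\}$ for $i\le p$. The configuration then has $pn-\binom{p+1}2$ parameters. For a graph with more edges than this, the attainable vectors of edge lengths form a Lipschitz image of a space of lower dimension, and so a null set. Almost surely no such graph is matched. This proves the upper bound in (ii) and completes that in (i).

We turn to the lower bounds.

(i) For $n\ge84$, put $p_0:=\lfloor(n/84)^{2/3}\rfloor\ge n^{2/3}/40$. Applying (3) with $K=1$ in dimension $\min\{p,p_0\}$ gives $M_p(D)\ge0.3\,n\min\{p,p_0\}$, which suffices. For $n<84$, the $n-1$ matches of Example 2.2 suffice.

(ii) Apply (3) with $K:=1+\lfloor\log(n/p^{3/2})\rfloor$, and note that $\mathrm e^{-K}pn\le p^{5/2}$.

(iii) In view of (i), it is enough to match $\Omega(\delta n^2)$ pairs when $n\ge12$ and $\delta>0$. Apply Lemma 3.1 with $N=\lfloor n/6\rfloor$, and place all anchors at $0\in\mathbb R$. For each $j\in\mathcal J$, some subinterval of $[\sigma_j,\sigma_j+2r]$ of length at most $\delta r$ contains $d_{ij}$ for at least $\delta N/6$ anchors. Place $j$ at its left endpoint. This matches at least $\delta Nn/12$ pairs within $\delta$. ∎

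## 4. Number of partial additive constants

The configuration of Section 3.1 changes different entries by unrelated amounts. We now show that a few constants achieve the same count. Let $d_{\max}$ and $d_{\min}$ be the extreme off-diagonal entries of $D$, and put $\Phi:=d_{\max}/d_{\min}$.

**Theorem 4.1** *Every metric on $n\ge84$ objects has a feasible correction that spares at least $n^{5/3}/140$ pairs and uses at most*

$$\tfrac12\log_2n+2\log_2\Phi+11$$

*constants.*

*Proof* Apply Theorem 3.4 with $K=1$, $p=\lfloor(n/84)^{2/3}\rfloor$ and $\gamma=r^2/8$. For $i\ne j$, define

$$F_{ij}:=\|x_i-x_j\|^2+\gamma-d_{ij}^2 .$$

As in the proof of Theorem 3.6(i), $F_{ij}=0$ on at least $n^{5/3}/140$ pairs. In Step 4 every $t_\ell$ is at most $d_{\max}$. Hence $\|x_i\|\le\frac32d_{\max}$ for all $i$, and $|F_{ij}|\le10d_{\max}^2$.

Let $\tau:=\gamma/(4\sqrt n)$. Independently for $i<j$, round $F_{ij}/\tau$ up or down to an integer $z_{ij}=z_{ji}$ with mean $F_{ij}/\tau$. In particular, $z_{ij}=0$ when $F_{ij}=0$. Let $E$ have entries $\tau z_{ij}-F_{ij}$ and zero diagonal. For a unit vector $v$, Hoeffding's inequality gives

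$$\mathbb P(|v^{\mathrm T}Ev|\ge2\tau\sqrt n)\le2\mathrm e^{-4n}.$$

The unit sphere has a $\frac14$-net with at most $9^n$ points, and $\|E\|$ is at most twice the maximum of $|v^{\mathrm T}Ev|$ over it [15, Chapter 4]. Since $2\cdot9^n\mathrm e^{-4n}<1$, some rounding has $\|E\|<\gamma$. For this rounding,

$$-\tfrac12H\big(d_{ij}^2+\tau z_{ij}\big)H=-\tfrac12H\big(\|x_i-x_j\|^2\big)H+\tfrac12H(\gamma I-E)H\succeq0,\tag{5}$$

where $z_{ii}:=0$. By Lemma 2.3(i), the numbers $d_{ij}^2+\tau z_{ij}$ are squared Euclidean distances.

Finally, $|z_{ij}|\le320\Phi^2\sqrt n+1<2^{k-1}$ for $k:=10+\lceil\log_2(\Phi^2\sqrt n)\rceil$. So there is a unique expansion

$$z_{ij}=\sum_{\ell=1}^{k-1}2^{\ell-1}\Delta_{ij}^\ell-2^{k-1}\Delta^k_{ij},\qquad\Delta_{ij}^\ell\in\{0,1\},$$

and all its digits vanish when $z_{ij}=0$. Multiplying by $\tau$ gives a correction of the form (1). ∎

The matrix in (5) has rank $n-1$, so the corrected configuration is affinely independent. Thus the lower bound on $M(n)$ does not rely on coincident points.

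A converse must allow arbitrary index sets and constants of any size. The idea is that spared pairs give short difference vectors, however large the configuration is.

**Lemma 4.2** *Let $D$ be the random metric. Fix disjoint sets of objects $S,Z$ of sizes $s\ge2$ and $z$, a map $\pi:S\to Z$, and $1\le k\le s$. The probability that some feasible correction with at most $k$ constants spares all the pairs $\{i,\pi(i)\}$, $i\in S$, is at most*

$$2^{k\binom{s+z}2}\left(\frac{480}{\sqrt s}\right)^{\binom s2}.$$

*Proof* By adding empty index sets, we may assume that there are exactly $k$ constants. The first factor counts the possible restrictions of $\Delta^1,\dots,\Delta^k$ to $S\cup Z$. Fix these restrictions, and condition on all dissimilarities that involve an object of $Z$. Put $m:=\binom s2$. The vector $\xi:=(d_{ij}^2)_{i<j,\ i,j\in S}\in\mathbb R^m$ still has independent coordinates with density at most one.

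Suppose that $x_1,\dots,x_n$ realize such a correction. Put $\Gamma:=\sum_\ell c_\ell\Delta^\ell$ and $u_i:=x_i-x_{\pi(i)}$ for $i\in S$. Then $\|u_i\|=d_{i\pi(i)}\le2$, and

$$2\langle u_i,u_j\rangle=\tilde d^{\,2}_{i\pi(j)}+\tilde d^{\,2}_{\pi(i)j}-\tilde d^{\,2}_{\pi(i)\pi(j)}-\tilde d^{\,2}_{ij}.$$

Hence $\xi_{ij}=b_{ij}+v_{ij}-2\langle u_i,u_j\rangle$, where

$$b_{ij}:=d^2_{i\pi(j)}+d^2_{\pi(i)j}-d^2_{\pi(i)\pi(j)},\qquad v_{ij}:=\Gamma_{i\pi(j)}+\Gamma_{\pi(i)j}-\Gamma_{\pi(i)\pi(j)}-\Gamma_{ij}.$$

The vector $b$ is fixed by the conditioning. The vector $v$ is linear in $(c_1,\dots,c_k)$, so it lies in a fixed subspace $V$ of dimension at most $k$. Since $|\xi_{ij}-b_{ij}|\le8$ and $|2\langle u_i,u_j\rangle|\le8$, we also have $\|v\|\le16\sqrt m$. With $G$ the complete graph on $S$, it follows that

$$\xi\in b-8T_G+\{v\in V:\|v\|\le16\sqrt m\}.$$

By Lemma 2.5, this set has width at most $24\sqrt{ms}+16\sqrt{mk}\le40\sqrt{ms}$. Lemma 2.4 and $m\ge s^2/4$ give the second factor. ∎

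**Theorem 4.3** *Let $D$ be the random metric. Fix an integer $k_0\ge1$ and $\varepsilon>0$. The following statements hold with probability tending to one as $n\to\infty$.*

(i) *The pairs spared by any feasible correction with at most $k_0$ constants involve at most $\log n$ objects.*

(ii) *Every feasible correction that spares at least $\varepsilon n^{5/3}$ pairs uses at least $\frac12\log_2n-C_\varepsilon$ constants, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof* (i) Suppose that the spared pairs cover more than $\log n$ objects. A minimal subfamily covering the same objects is a disjoint union of stars. Choosing a centre in each star gives $S,Z,\pi$ as in Lemma 4.2, with $Z=\pi(S)$, $z\le s$ and $s>\frac12\log n$. There are at most $n^{2s}$ choices for each $s$, and $\binom{s+z}2\le6\binom s2$. For large $n$ we have $k_0\le s$, $480\cdot64^{k_0}\le s^{1/4}$ and $s\log s\ge48\log n$. The probability in question is therefore at most

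$$\sum_{s>\frac12\log n}n^{2s}s^{-s^2/16}\le\sum_{s>\frac12\log n}n^{-s}\longrightarrow0.$$

(ii) Choose $\beta\in(0,1)$ with $363\beta(2/\varepsilon)^{3/2}\le\frac12$, and let $m:=\lceil\varepsilon n^{5/3}/2\rceil$. For each set $U$ of at most $\beta n$ objects, apply Proposition 3.5 with $q=2$ and $\delta=0$ to the pairs meeting $U$. With probability at least $1-2^{n-m}$, no configuration matches $m$ pairs that all meet one such set. Assume that this event holds.

Take a feasible correction that spares at least $\varepsilon n^{5/3}$ pairs, and consider the graph of these pairs. As long as some remaining vertex has at least $\sqrt n$ remaining neighbours, move it to $Z$, move these neighbours to $S$, and let $\pi$ map them to it. At the end $z\le\sqrt n$, and at most $n^{3/2}$ spared pairs avoid $S\cup Z$. For large $n$, at least $m$ spared pairs meet $S\cup Z$. Hence $s+z>\beta n$, and so $s\ge\beta n/2$.

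Let $k:=\lfloor\log_2(\sqrt{\beta n/2}/960)\rfloor$. For large $n$ we have $1\le k\le s$ and $480\cdot2^k/\sqrt s\le\frac12$. There are at most $(n+2)^n$ triples $(S,Z,\pi)$, and $\binom{s+z}2\le\binom s2+n^{3/2}$. By Lemma 4.2, the probability that any triple of these sizes arises from a feasible correction with at most $k$ constants is at most

$$(n+2)^n\,2^{kn^{3/2}}\,2^{-\beta^2n^2/16}\longrightarrow0.$$

Since $k\ge\frac12\log_2n-C_\varepsilon$, the proof is complete. ∎

The random metric has $\Phi\le2$. Hence, with probability tending to one, the least number of constants that spare $n^{5/3}/140$ of its pairs is $\frac12\log_2n+O(1)$. Part (i) with $k_0=1$ concerns the single-constant problem of [5,6]. For a large random metric, that problem is infeasible unless $\mathcal B$ contains all but at most $\frac12\log^2n$ pairs.

## 5. Minkowski distances

Multidimensional scaling is also carried out with city-block and other Minkowski distances. Define $M_{p,q}(n)$ in the same way as $M_p(n)$, with configurations in $\ell_q^p$.

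**Theorem 5.1** *Let $1\le q<\infty$ and $\alpha:=\max\{2/3,\,q/(q+1)\}$. For all $n\ge2$ and $p\ge1$,*

$$C_q^{-1}\,n\min\{p,n^\alpha\}\le M_{p,q}(n)\le C_q\,n\min\{p,n^\alpha\}.$$

### 5.1. *The lower bound*

Call points $a_1,\dots,a_h$ *$(\rho,\eta)$-flexible* if, for all $t_1,\dots,t_h\in[\rho,\rho+\eta]$, some point $y$ satisfies $\|y-a_\ell\|_q=t_\ell$ for every $\ell$. The next lemma replaces Lemma 3.2. Its first part uses a sign matrix of the kind that goes back to Kashin [17].

**Lemma 5.2** *Let $h\ge1$ be an integer and $R>0$.*

(i) *If $1\le q\le2$, there are $h$ points in $\ell_q^{100h+1}$ that are $(\rho,R/(16\sqrt h))$-flexible for all $\rho\ge2R$.*

(ii) *If $q>2$, put $c_q:=1/(q16^{q-1})$. The points $Re_1,\dots,Re_h\in\ell_q^{h+1}$ are $(\rho,c_qRh^{-1/q})$-flexible for $2R\le\rho\le8R$, and $(\rho,c_qR/h)$-flexible for all $\rho\ge2R$.*

*Proof* In each case the interval length $\eta$ is at most $\rho$, so

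$$0\le b_\ell:=t_\ell^q-\rho^q\le q(2\rho)^{q-1}\eta.\tag{6}$$

(i) Let $\nu:=100h$, and let $\Sigma$ be an $h\times\nu$ matrix of independent uniform signs, with columns $\Sigma_i$. For unit $v\in\mathbb R^h$, Khintchine's inequality [18] gives $\mathbb E|\langle\Sigma_i,v\rangle|\ge1/\sqrt2$. Symmetrization and the contraction principle [19, Chapters 4 and 6] give

$$\mathbb E\sup_{\|v\|=1}\big(\mathbb E\|\Sigma^{\mathrm T}v\|_1-\|\Sigma^{\mathrm T}v\|_1\big)\le2\,\mathbb E\Big\|\sum_i\Sigma_i\Big\|\le2\sqrt{\nu h}=\nu/5 .$$

We can therefore fix $\Sigma$ with $\|\Sigma^{\mathrm T}v\|_1\ge\frac\nu2\|v\|$ for all $v$. Comparing support functions, $\Sigma[-1,1]^\nu$ contains the Euclidean ball of radius $\nu/2$ about the origin.

Put $\lambda:=R\nu^{-1/q}$ and $\mu:=\frac\rho2\nu^{-1/q}\ge\lambda$. Let $a_\ell$ be $\lambda$ times the $\ell$th row of $\Sigma$, followed by a zero. Define functions $\phi$ and $\chi$ by

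$$|u-\lambda|^q=\phi(u)+\chi(u),\qquad|u+\lambda|^q=\phi(u)-\chi(u).$$

On $[-\mu,\mu]$ we have $\phi\le\rho^q/\nu$. The function $\chi$ is odd and continuous, and $\chi(-\mu)\ge\lambda\mu^{q-1}$. By (6),

$$\|b\|\le\tfrac14R\rho^{q-1}\le\tfrac\nu2\lambda\mu^{q-1}.$$

Hence there are $y_1,\dots,y_\nu\in[-\mu,\mu]$ with $\sum_i\chi(y_i)\Sigma_i=b$. Choose $y_{\nu+1}$ with $|y_{\nu+1}|^q=\rho^q-\sum_{i\le\nu}\phi(y_i)$. Then $\|y-a_\ell\|_q^q=\rho^q+b_\ell=t_\ell^q$.

(ii) For $u\ge0$ let $f(u):=(R+u)^q-R^q-u^q$. Since $(R+u)^{q-1}\ge R^{q-1}+u^{q-1}$, we have $f(u)\ge R^{q-1}u+Ru^{q-1}$. As $f(0)=0$, we can choose $u_\ell\ge0$ with $f(u_\ell)=b_\ell$.

In the first case, (6) gives $u_\ell\le b_\ell/R^{q-1}\le Rh^{-1/q}$. In the second, it gives $u_\ell^{q-1}\le b_\ell/R\le(\rho/8)^{q-1}/h$. In both cases $u_\ell\le\frac\rho2h^{-1/q}$, so $\sum_\ell u_\ell^q\le\rho^q-R^q$. Let $y:=(-u_1,\dots,-u_h,y_{h+1})$, with $y_{h+1}$ chosen so that $\|y\|_q^q=\rho^q-R^q$. Then $\|y-Re_\ell\|_q^q=\rho^q+f(u_\ell)=t_\ell^q$. ∎

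*Proof of the lower bound in Theorem 5.1* We claim that, for every metric and every integer $h\ge1$, at least

$$(1-\mathrm e^{-1})\,h\,(n-C_qh^{1/\alpha})\tag{7}$$

pairs can be matched in $\ell_q^{101h}$. The bound then follows by taking $h=\lfloor c\min\{p,n^\alpha\}\rfloor$ with $c=c(q)>0$ small. If this integer is zero, Example 2.2 suffices. In proving (7) we may assume that the number $N$ of anchors below is at most $n$, since otherwise (7) is negative for a suitable $C_q$.

For $q\le2$, follow Algorithm 3.3 with $h$ colours, $\lceil64\sqrt h\rceil$ intervals and $N=2h\lceil64\sqrt h\rceil$, so that $|W_j|\ge h$. Use the points of Lemma 5.2(i), with $R=r/2$, in place of the simplex. The proof of Theorem 3.4 gives (7).

For $q>2$, the wider intervals of Lemma 5.2(ii) are available only when $R$ is comparable to $\rho$. We therefore use anchors at several scales. Put $L:=\lceil\log_2h\rceil$ and

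$$\epsilon_a:=c_q2^{a-1}h^{-1/q}\quad(0\le a<L),\qquad\epsilon_L:=c_q/2,\qquad N_a:=h\lceil2/\epsilon_a\rceil .$$

Apply Lemma 3.1 with $N:=2\sum_{a=0}^LN_a\le C_qh^{1+1/q}$. Partition $\mathcal I$ into $\mathcal I_0,\dots,\mathcal I_L$, with $|\mathcal I_a|=N_a$ for $a\ge1$. Colour the anchors independently and uniformly with $h$ colours. Place an anchor of $\mathcal I_a$ with colour $\ell$ at $R_ae_\ell$, where $R_a:=2^{a-1}r$.

For $j\in\mathcal J$, let $a:=\min\{L,\lfloor\log_2(\sigma_j/r)\rfloor\}$. Then $|\mathcal I_a\cap\mathcal I(j)|\ge N_a$. Indeed, if $a\ge1$ then $\mathcal I(j)=\mathcal I$, and if $a=0$ this follows from $|\mathcal I(j)|\ge N/2$. So some interval $[\rho,\rho+\epsilon_ar]$ with $\rho\in[\sigma_j,\sigma_j+2r]$ contains $d_{ij}$ for at least $h$ anchors $i\in\mathcal I_a$.

We have $\rho\ge2R_a$. If $a<L$, then $\rho\le8R_a$ and $\epsilon_ar=c_qR_ah^{-1/q}$. If $a=L$, then $\epsilon_ar\le c_qR_a/h$. In either case Lemma 5.2(ii) matches $j$ with one of these anchors for every colour present among them. The expected number of such colours is at least $(1-\mathrm e^{-1})h$, and (7) follows. ∎

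### 5.2. *The upper bound*

For $q>2$, Lemma 2.3(ii) is no longer available. We first pass to a subgraph on which a matching configuration is bounded on average. Extracting an expander by maximizing a density is a standard device [20], and the passage from expansion to inequality (9) follows Matoušek [21].

**Lemma 5.3** *Let $q>2$, $\alpha=q/(q+1)$ and $A\ge1$. Every graph with $n$ vertices and at least $An^{1+\alpha}$ edges has a subgraph $G$, with $s$ vertices, $m=\kappa s$ edges and degrees $w_i$, such that*

$$\kappa\ge A\max\{s^\alpha,n^{1/6}\},\qquad\min_iw_i\ge\kappa/4,\tag{8}$$

*and, for every $t\in\mathbb R^s$ with median zero,*

$$\sum_iw_i|t_i|^q\le(9q)^q\sum_{ij\in G}|t_i-t_j|^q.\tag{9}$$

*Proof* Choose an induced subgraph that maximizes $m/s^{3/2}$. Then $\kappa\ge An^{\alpha-1/2}s^{1/2}$, which gives the first inequality in (8).

Let $U$ be a set of $\theta s$ vertices of $G$, with $\theta\le\frac12$, and let $\partial U$ be the set of edges of $G$ leaving it. By maximality, $U$ spans at most $\theta^{3/2}m\le\kappa|U|$ edges, and its complement spans at most $(1-\theta)^{3/2}m\le(1-\theta)m$. Thus

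$$|\partial U|\ge(\theta-\theta^{3/2})m\ge\kappa|U|/4.$$

Taking $|U|=1$ completes (8). We also get $\sum_{i\in U}w_i\le2\kappa|U|+|\partial U|\le9|\partial U|$.

Apply the last inequality to the level sets of the $q$th powers of the positive and negative parts of $t$. Each has at most $s/2$ elements. Integrating over the levels and using Hölder's inequality, we find that $Q:=\sum_iw_i|t_i|^q$ satisfies

$$Q\le9q\sum_{ij\in G}|t_i-t_j|\max\{|t_i|,|t_j|\}^{q-1}\le9q\Big(\sum_{ij\in G}|t_i-t_j|^q\Big)^{1/q}Q^{1-1/q}.$$

This proves (9). ∎

The next lemma takes the place of Grothendieck's inequality. Let $g$ be a real symmetric $s\times s$ matrix with zero diagonal, let $w_i>0$, and put $W:=(g_{ij}/w_i)$. Write $\|W\|_{q\to q}$ for the operator norm on $\mathbb C^s$ with the norm $(\sum_iw_i|v_i|^q)^{1/q}$, or with the maximum norm if $q=\infty$.

**Lemma 5.4** *For $q>2$ and $t\in\mathbb R^s$,*

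$$\sum_{i<j}g_{ij}|t_i-t_j|^q\le\big(\|W\mathbf 1\|_\infty+C_q\|W\|_{q\to q}\big)\sum_iw_i|t_i|^q .$$

*Proof* By continuity, assume that no $t_i$ is zero. Put $Q:=\sum_iw_i|t_i|^q$. For complex numbers $\zeta_i,\zeta_i'$ of modulus one, Hölder's inequality gives

$$\Big|\sum_{i,j}g_{ij}\,\zeta_i|t_i|^{q-1}\,\zeta_j'|t_j|\Big|\le\|W\|_{q\to q}\,Q.\tag{10}$$

Define $P$ by

$$|a-b|^q=|a|^q+|b|^q-qab\big(|a|^{q-2}+|b|^{q-2}\big)+P(a,b).$$

Substitute $(a,b)=(t_i,t_j)$, multiply by $g_{ij}$ and sum over $i<j$. The first two terms contribute at most $\|W\mathbf 1\|_\infty Q$. By (10), the third contributes at most $q\|W\|_{q\to q}Q$.

The function $P$ is continuously differentiable and symmetric, and $P(\lambda a,\lambda b)=|\lambda|^qP(a,b)$. As $a\to0$, both $P(a,1)$ and $a\,\partial_aP(a,1)$ are $O(|a|^{1+\theta})$, where $\theta:=\min\{1,q-2\}>0$. It follows that the functions

$$\psi_\pm(u):=\frac{P(\pm\mathrm e^u,1)}{\mathrm e^u+\mathrm e^{(q-1)u}}$$

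are even and continuously differentiable, and that $\psi_\pm$ and $\psi_\pm'$ are $O(\mathrm e^{-\theta|u|})$. By Plancherel's theorem and the Cauchy–Schwarz inequality, their Fourier transforms are integrable. Thus $\psi_\pm(u)=\int f_\pm(\lambda)\mathrm e^{\mathrm i\lambda u}\,\mathrm d\lambda$, where $f_\pm\in L_1(\mathbb R)$ depend only on $q$. For $ab\ne0$, this gives

$$P(a,b)=\big(|a||b|^{q-1}+|a|^{q-1}|b|\big)\sum_\pm\frac{1\pm\operatorname{sgn}a\operatorname{sgn}b}2\int f_\pm(\lambda)\,|a|^{\mathrm i\lambda}|b|^{-\mathrm i\lambda}\,\mathrm d\lambda .$$

For each $\lambda$, every term is covered by (10) and the symmetry of $g$. Integrating over $\lambda$ bounds the contribution of $P$ by $C_q\|W\|_{q\to q}Q$. ∎

*Proof of the upper bound in Theorem 5.1* Let $D$ be the random metric. Edge lengths are Lipschitz functions of the $pn$ coordinates. As in Theorem 3.6, almost surely no configuration in $\ell_q^p$ matches more than $pn$ pairs. It remains to prove the bound $C_qn^{1+\alpha}$ in all dimensions at once. For $q\le2$ this follows from Proposition 3.5, so let $q>2$.

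Fix a graph $G$, on $s$ of the objects, that satisfies (8). Let $T$ be the set of vectors $(\|x_i-x_j\|_q^q)_{ij\in G}$, taken over all configurations in all dimensions with

$$\sum_iw_i\|x_i\|_q^q\le(18q)^qm.\tag{11}$$

Let $g$ have independent standard Gaussian entries on the edges of $G$ and zeros elsewhere. Applying Lemma 5.4 to each coordinate gives

$$\omega(T)\le C_qm\big(\mathbb E\|W\mathbf 1\|_\infty+\mathbb E\|W\|_{q\to q}\big).$$

We estimate both terms using $w_i\ge\kappa/4$ and $\log n\le6\log\kappa$. The entries of $W\mathbf 1$ are centred Gaussian variables of variance at most $4/\kappa$. Since $q>2$,

$$\mathbb E\|W\mathbf 1\|_\infty\le C\sqrt{\log n/\kappa}\le C_q\kappa^{-1/q}.$$

The norm $\|W\|_{2\to2}$ is the spectral norm of $(g_{ij}/\sqrt{w_iw_j})$. Lemma 2.6 therefore gives

$$\mathbb E\|W\|_{2\to2}\le C\big(\kappa^{-1/2}+\kappa^{-1}\sqrt{\log n}\big)\le C\kappa^{-1/2}.$$

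Each row sum $w_i^{-1}\sum_j|g_{ij}|$ has mean less than one and is a $w_i^{-1/2}$-Lipschitz function of the Gaussian entries. By Gaussian concentration,

$$\mathbb E\|W\|_{\infty\to\infty}\le1+C\sqrt{\log n/\kappa}\le C.$$

The Riesz–Thorin theorem gives $\|W\|_{q\to q}\le\|W\|_{2\to2}^{2/q}\|W\|_{\infty\to\infty}^{1-2/q}$. By Hölder's inequality, $\mathbb E\|W\|_{q\to q}\le C\kappa^{-1/q}$. Hence $\omega(T)\le C_qm\kappa^{-1/q}$. Each $d_{ij}^q$ has density at most one, so Lemma 2.4 yields

$$\mathbb P\big((d_{ij}^q)_{ij\in G}\in T\big)\le(C_q\kappa^{-1/q})^m.\tag{12}$$

Now suppose that a configuration matches at least $An^{1+\alpha}$ pairs. Apply Lemma 5.3 to the graph of matched pairs. Translate the configuration so that every coordinate has median zero on the vertices of $G$. Summing (9) over the coordinates and using $d_{ij}\le2$ gives (11). So the event in (12) occurs for some $G$ that satisfies (8).

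For given $s$ and $m$, the number of such graphs is at most $n^s(\mathrm es^2/m)^m\le(Cs/\kappa)^m$, because $n^{1/\kappa}\le\kappa^{6/\kappa}\le C$. By (8) and (12), their total probability is at most

$$(C_q\,s\,\kappa^{-1/\alpha})^m\le(C_qA^{-1/\alpha})^m\le2^{-m},$$

once $A=A(q)$ is large enough. The sum over $s\le n$ and $m\ge n^{1/6}$ tends to zero. This proves the bound for large $n$, and enlarging $C_q$ covers the remaining $n$. ∎

## 6. Conclusion

Earlier work on partial additive constants finds the best constant for a given index set. We have determined what the best index sets can achieve for metric data in the worst case. The number of dissimilarities that can be kept is of order $n^{5/3}$, and dimension of order $n^{2/3}$ is necessary and sufficient to keep that many. When the ratio of the distances is bounded and the dimension is unrestricted, $\frac12\log_2n+O(1)$ constants are sufficient, and a random metric needs this many.

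These results count unchanged entries. They do not minimize the size of the changes on the other entries, and the index sets of Theorem 4.1 need not be of the cross-set or within-set types in [5]. We do not know whether $M(n)/n^{5/3}$ converges. We also do not know whether $M_p(n)=pn-\binom{p+1}2$ for each fixed $p\ge3$ and all large $n$; Theorem 3.6(ii) leaves a gap of order $\log n$.
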